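# Gittins index processes without independence

Claude

*Autonomous unpublished manuscript*

(dynamic allocation/dependent arms/forward induction)

**ABSTRACT** We study the discounted multi-armed bandit problem when the arms depend on one another in an arbitrary way. An index strategy, defined through the minimum to date of a joint Gittins index, always earns at least the fraction $c(\beta)=\max_n n(1-\beta)\beta^{n-1}>1/e$ of the value. This constant is sharp for every discount factor $\beta$, already with two arms. When the arms fall into independent groups, the strategy can be computed one group at a time, and a product formula gives the value to within the same factor. Some memory is indispensable: no rule that chooses within a group from that group's current state alone can guarantee more than $(1-\beta)/\beta$. Finally, index strategies are exactly optimal for all rewards if and only if the arms are independent.

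## Section 1. Introduction

Our subject is the dynamic allocation (or "multi-armed bandit") problem in discrete time, with the hypothesis of independence removed. One of $d$ arms is pulled in each period and pays a nonnegative reward, and future rewards are discounted. A pull may reveal anything at all about the other arms, as drilling one well does about its neighbors. It may also change what they will pay. How much of the theory of Gittins indices is left?

For independent markovian arms, Gittins (1) showed that it is optimal to pull an arm of largest index, and Whittle (2) expressed the value by a product formula. The Markov property was removed by Varaiya *et al.* (3) and Mandelbaum (4). El Karoui and Karatzas (5) carried Whittle's method to that setting. They derived from it Mandelbaum's representation of the value by the *lower envelope*, or minimum to date, of the index, which also underlies Weber's proof (6). They later replaced independence by the conditional independence property (F4) in continuous time (7), and Wang (8) did the same in discrete time.

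Much less is known when one arm carries information about another. Gittins's principle of *forward induction*, which repeatedly maximizes expected discounted reward per unit of expected discounted time, still makes sense. In a general decision problem, however, it can be arbitrarily poor: it prefers a single payment of 1 to a mutually exclusive perpetuity of 0.99. The error bounds of Glazebrook and Gittins (9) accordingly depend on the data. Independent groups of dependent arms have been studied as "superprocesses" (10–12), with upper bounds on the value, heuristics, and planning algorithms.

Uniform guarantees exist for some related, undiscounted search problems. Gergatsouli and Tzamos (13) allow correlation, but compare only with policies that search in a fixed order. Chawla *et al.* (14) obtain the fraction $1-1/e$ for independent decision processes, deriving the policy for each from a relaxation that involves all of them. Scully and Doval (15) verify an approximate form of Whittle's condition for a particular search model, and propose it as an approach to superprocesses.

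We prove that forward induction earns more than $1/e$ of the value in *every* dynamic allocation problem, and we find the exact constant for each discount factor. Nothing is assumed except that information and cumulative reward increase as arms are pulled. The lower envelope acquires a new role. For independent arms it represents the value, but the optimal strategy can be stated without it. For dependent arms it determines which arm to pull, and rules without memory have no guarantee that is uniform in the discount factor.

Section 2 formulates the problem, and Section 3 introduces the joint index and its strategies. The main theorem and its sharpness are stated in Section 4. Section 5 treats independent groups of arms, and Section 6 gives three converse results. Proofs are deferred to Section 7.

## Section 2. The Dynamic Allocation Problem

Fix a complete probability space and $\beta\in(0,1)$. Let $S=\mathbf N_0^d$, with the coordinatewise order and unit vectors $e_1,\dots,e_d$. The point $s\in S$ records how often each arm has been pulled. We are given an increasing family of $\sigma$-fields $\{\mathcal F(s)\}_{s\in S}$, where $\mathcal F(0)$ consists of the events of probability zero or one. We are also given a *cumulative reward field* $X$, not necessarily adapted, with $X(0)=0$ and

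$$0\le h_i(s)\triangleq X(s+e_i)-X(s)\le K(1-\beta) \qquad [2.1]$$

for some finite $K$. We write $E_s$ for $E[\,\cdot\mid\mathcal F(s)]$. Relations between random variables hold almost surely.

By the *standard model* we mean the special case

$$\mathcal F(s)=\bigvee_{i=1}^d\mathcal F_i(s_i),\qquad h_i(s)=H_i(s_i+1), \qquad [2.2]$$

where $H_i$ is predictable for the filtration $\mathbf F_i=\{\mathcal F_i(t)\}$. With independent $\mathbf F_i$ this is the setting of ref. 5. The general model also includes Bayesian bandits with any joint prior, and rewards that require progress on several arms.

As in ref. 4, an *allocation strategy* from $s$ is a random path $T$ in $S$ with $T(0)=s$, with steps in $\{e_1,\dots,e_d\}$, and with

$$\{T(t)=r,\ T(t+1)=r+e_i\}\in\mathcal F(r)\qquad\text{for all } t,r,i.$$

It generates the filtration $\mathcal G(t)=\{A: A\cap\{T(t)=r\}\in\mathcal F(r)\text{ for all }r\}$. A *policy* is a pair $(T,\tau)$, where $\tau\le\infty$ is a stopping time of this filtration. Terms containing $\beta^\tau$ vanish on $\{\tau=\infty\}$. Put

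$$R(T,\tau)\triangleq\sum_{t<\tau}\beta^t\,[X(T(t+1))-X(T(t))],\qquad R(T)\triangleq R(T,\infty). \qquad [2.3]$$

For a *retirement reward* $m\ge0$, define

$$\Phi(s;m)\triangleq\operatorname*{ess\,sup}_{(T,\tau)\text{ from }s}E_s[R(T,\tau)+m\beta^\tau],\qquad Q_i(s;m)\triangleq E_s[h_i(s)+\beta\Phi(s+e_i;m)]. \qquad [2.4]$$

Since rewards are nonnegative, the *value* $\Phi\triangleq\sup_T ER(T)$ of the problem started at $0$ equals $\Phi(0;0)$. The following facts are standard (cf. ref. 16).

**LEMMA 2.1.** *(i) We have $\Phi(s;m)=m\vee\max_iQ_i(s;m)$. If a bounded adapted field $\Psi$ satisfies*

$$\Psi(r)\ge m\vee\max_iE_r[h_i(r)+\beta\Psi(r+e_i)]\qquad\text{for all }r\ge s, \qquad [2.5]$$

*then $\Psi(r)\ge\Phi(r;m)$ for all $r\ge s$.*

*(ii) A policy from $0$ attains $\Phi(0;m)$ if and only if it pulls only arms with $Q_i(\cdot;m)=\Phi(\cdot;m)$ and retires only where $\Phi(\cdot;m)=m$.*

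*(iii) There are versions of $\Phi(s;\cdot)$ and $Q_i(s;\cdot)$ that are increasing and Lipschitz, with constants $1$ and $\beta$. For these, the formula for $Q_i$ in Eq. 2.4 remains valid for bounded, $\mathcal F(s)$-measurable $m\ge0$.*

## Section 3. The Joint Index and Its Lower Envelope

The function $m\mapsto\max_iQ_i(s;m)-m$ is continuous and strictly decreasing. It is nonnegative at $0$ and nonpositive at $K$. We call its zero $M(s)\in[0,K]$ the *joint index*. Thus

$$\Phi(s;m)=m\iff m\ge M(s),\qquad \Phi(s;m)=\max_iQ_i(s;m)\quad\text{for }m\le M(s). \qquad [3.1]$$

For $d=1$ this is the Gittins index of ref. 5. Monotonicity in $m$ gives $\Phi\le M(0)$. By continuity we may take $m=M(s)$ in Eq. 2.4, so every policy from $s$ satisfies

$$E_sR(T,\tau)\le M(s)\,E_s[1-\beta^\tau]. \qquad [3.2]$$

For a strategy $I$ from $0$, let

$$\underline M(t)\triangleq\min_{0\le u\le t}M(I(u)),\qquad \sigma(m)\triangleq\inf\{t\ge0:\underline M(t)\le m\}. \qquad [3.3]$$

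*Definition 3.1:* $I$ is an *index strategy* if, at every time $t$, it pulls an arm $i$ that maximizes $Q_i(I(t);\underline M(t))$.

Such a strategy acts as if the retirement reward $\underline M(t)$ were on offer. One always exists: take the first maximizing arm. Its *stages* are the intervals $[\tau_k,\tau_{k+1})$, where

$$\tau_0=0,\qquad\tau_{k+1}=\inf\{t>\tau_k:M(I(t))\le M(I(\tau_k))\}. \qquad [3.4]$$

The envelope equals $M(I(\tau_k))$ throughout the $k$th stage.

**PROPOSITION 3.1.** *Let $I$ be an index strategy, and let $\sigma$ be a stopping time with $M(I(\sigma))=\underline M(\sigma)$ on $\{\sigma<\infty\}$. Then*

$$ER(I,\sigma)=(1-\beta)\,E\sum_{t<\sigma}\beta^t\underline M(t). \qquad [3.5]$$

*In particular,*

$$ER(I)=(1-\beta)\,E\sum_{t=0}^\infty\beta^t\underline M(t)=\int_0^K\bigl(1-E\beta^{\sigma(m)}\bigr)\,dm. \qquad [3.6]$$

*Remark 3.1:* Taking $\sigma=\tau_1$ shows that the first stage attains equality in 3.2, and the same computation applies to later stages. Index strategies are therefore forward induction policies in the sense of ref. 1. Eq. 3.6 has the form of Eq. 6.3 of ref. 5. It remains to compare this quantity with the value.

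## Section 4. A Sharp Comparison with the Value

Set

$$n\triangleq\Bigl\lfloor\frac1{1-\beta}\Bigr\rfloor,\qquad c=c(\beta)\triangleq n(1-\beta)\beta^{n-1}. \qquad [4.1]$$

This $n$ maximizes the last expression over the positive integers. Since $1-1/n\le\beta<n/(n+1)$, we have $\beta^n<c$ and

$$\frac1e<\Bigl(\frac n{n+1}\Bigr)^n<c\le\Bigl(1-\frac1n\Bigr)^{n-1}.$$

Hence $c(\beta)\to1/e$ as $\beta\uparrow1$.

Pulling arms can postpone what another policy would have earned, but cannot make it unattainable. With dependent arms, the danger is that the delay is longest in just those rare circumstances that carry most of the value. The next lemma shows that the joint index controls this effect.

**LEMMA 4.1.** *For every policy $(T,\tau)$ from $s$ we have, on $\{m\le M(s)\}$,*

$$\Phi(s;m)\le\frac{M(s)}{c}\,E_s[1-\beta^\tau]+E_s[\beta^\tau\Phi(T(\tau);m)]. \qquad [4.2]$$

**THEOREM 4.1.** *For every index strategy $I$ and every $m\ge0$,*

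$$ER(I,\sigma(m))+mE\beta^{\sigma(m)}\ \le\ \Phi(0;m)\ \le\ \frac1c\,ER(I,\sigma(m))+mE\beta^{\sigma(m)}. \qquad [4.3]$$

*In particular,*

$$ER(I)\ge c(\beta)\,\Phi\ge\Phi/e. \qquad [4.4]$$

**THEOREM 4.2.** *For every $\beta\in(0,1)$ and $b\in(c(\beta),1)$, there is a standard model with two arms, on a finite probability space, in which $\Phi\ge1$ and every index strategy earns at most $b$. The same bound holds for every strategy that attains equality in 3.2 at $s=0$ for some $\tau\ge1$, whatever it does afterward.*

*Remark 4.1:* Whittle's condition for superprocesses (2) asks for one strategy that is optimal for all retirement rewards. Inequality 4.3 says that every family of arms satisfies this condition up to a factor $e$ in the running rewards. It is a discounted counterpart of the local approximations of ref. 15.

*Remark 4.2:* Exact maximization is not needed. Suppose a strategy consists of stages of length at least one, each attaining the fraction $\gamma$ of the right side of 3.2. Summing 4.2 over the stages, with $m=0$, shows that it earns at least $\gamma c\Phi$.

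## Section 5. The Whittle Reduction for Independent Groups

In full generality, computing $M$ need not be easier than solving the problem. The gain comes when the arms can be separated into groups, for then the index decomposes even though the optimal strategy may not.

Partition the arms into groups $g$, and write $s_g$ for the coordinates of $s$ in $g$. Assume that

$$\mathcal F(s)=\bigvee_g\mathcal F_g(s_g), \qquad [5.1]$$

where the increasing families $\mathcal F_g(\cdot)$ are independent. Assume also that $X$ is adapted and that

$$h_i(s+e_j)\le h_i(s)\qquad\text{whenever }i,j\text{ lie in different groups.} \qquad [5.2]$$

Thus different groups may compete for the same rewards. Within a group there is no restriction. Let $\Phi^g$, $Q_i^g$, $M^g$ be the objects of Sections 2 and 3 when only the arms of $g$ may be pulled.

The *group rule* repeats the following steps.

1. At the current point $s$, choose a group $g$ with the largest $M^g(s)$, and call this number $\lambda$.
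2. At each point $r$, starting with $s$, pull the first arm $i\in g$ that maximizes $Q^g_i(r;\lambda)$.
3. Return to step 1 as soon as a pull leads to a point where $M^g\le\lambda$.

**THEOREM 5.1.** *Under these assumptions $M(s)=\max_gM^g(s)$, and the group rule is an index strategy. It therefore earns at least $c(\beta)\Phi$.*

**COROLLARY 5.1.** *Suppose further that $X(s)=\sum_gX_g(s_g)$, with $X_g$ adapted to $\mathcal F_g(\cdot)$. Let $\sigma_g(m)$ be the time in Eq. 3.3 for the index strategy of group $g$ alone, with ties resolved in favor of the first arm. Then the group rule earns*

$$W=K-\int_0^K\prod_gE\beta^{\sigma_g(m)}\,dm,\qquad\text{and}\qquad W\le\Phi\le W/c(\beta). \qquad [5.3]$$

*Remark 5.1:* For groups of one arm, $W$ is the value given by Eq. 5.8 of ref. 5. Theorem 5.1 also covers independent arms with any adapted submodular $X$ satisfying 2.1. The group rule then needs only one-armed Gittins indices, computed from the current marginal rewards.

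## Section 6. Limits of the Index Theory

The hypothesis of ref. 5 turns out to be necessary for exact optimality.

**THEOREM 6.1.** *Fix the filtrations $\mathbf F_1,\dots,\mathbf F_d$ of a standard model. If they are independent, every index strategy is optimal, whatever the rewards. If they are not, there are bounded, nonnegative, predictable rewards for which no index strategy is optimal.*

Next consider standard models made of finitely many independent groups of two arms. The *guarantee* of a rule is the infimum, over such models with $\Phi>0$, of its expected reward divided by $\Phi$. We distinguish two ways of choosing an arm within a group. In both, the group itself may be chosen in any nonanticipating manner.

- A rule is *memoryless* if the choice of arm depends only on the conditional law of that group's future observations and rewards given its past. Fresh independent randomization is allowed.
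- A rule is *local* if each group follows a nonrandomized allocation strategy of its own, determined by the law of that group alone.

Pulling the arm whose Gittins index is largest under the current posterior is memoryless. So is the group rule with $\lambda$ replaced, at every step, by the current value of $M^g$. The group rule itself is local, and it remembers one number.

**THEOREM 6.2.** *No memoryless rule has a guarantee greater than $(1-\beta)/\beta$.*

**THEOREM 6.3.** *No local rule has a guarantee greater than*

$$\min_{1\le N\le n}\ \max\{\beta^N,\ N(1-\beta)/\beta\}. \qquad [6.1]$$

*As $\beta\uparrow1$, this tends to $0.567\ldots$, the root of $x=e^{-x}$.*

*Remark 6.1:* As $\beta\uparrow1$, memoryless rules guarantee nothing, the lower envelope secures $1/e$, and a constant loss is unavoidable for local rules. Our constant is exact for forward induction. We have not determined the best constant among all local rules.

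## Section 7. Proofs

*Proof of Lemma 2.1:* For a bounded adapted field $\Psi$, put $\Psi_i(r)=E_r[h_i(r)+\beta\Psi(r+e_i)]$. Let a policy from $s$ pull arm $i_t$ at time $t$. Since $\{T(t)=r,\ i_t=i,\ \tau>t\}\in\mathcal F(r)$, telescoping gives

$$\Psi(s)-E_s[R(T,\tau)+m\beta^\tau]=E_s\Bigl[\sum_{t<\tau}\beta^t(\Psi-\Psi_{i_t})(T(t))+\beta^\tau\bigl(\Psi(T(\tau))-m\bigr)\Bigr]. \qquad [7.1]$$

Under 2.5 every term on the right is nonnegative, which proves the domination in (*i*).

The map $\Psi\mapsto m\vee\max_i\Psi_i$ is a contraction in the supremum norm. For its fixed point, all terms on the right of Eq. 7.1 vanish under a policy that always takes a maximizing action. The fixed point is therefore $\Phi(\cdot;m)$, and (*i*) and (*ii*) follow.

Finally, $0\le\Phi(s;m')-\Phi(s;m)\le m'-m$ for $m\le m'$. Choose versions for rational $m$ and extend them by continuity. Approximating a random $m$ by simple functions completes (*iii*). ∎

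*Proof of Proposition 3.1:* Let $U(t)=\Phi(I(t);\underline M(t))-\underline M(t)$. Then

$$\Phi(I(t+1);\underline M(t))-\underline M(t)=U(t+1).$$

Indeed, either the envelope does not move, or $M(I(t+1))=\underline M(t+1)<\underline M(t)$ and both sides are zero.

Since $\underline M(t)\le M(I(t))$, Eq. 3.1 shows that the arm pulled at time $t$ satisfies $Q_i(I(t);\underline M(t))=\Phi(I(t);\underline M(t))$. By Lemma 2.1(*iii*),

$$U(t)=E\bigl[X(I(t+1))-X(I(t))-(1-\beta)\underline M(t)+\beta U(t+1)\bigm|\mathcal G(t)\bigr].$$

Multiply by $\beta^t1_{\{t<\sigma\}}$, take expectations, and sum. Since $U$ is bounded, $U(0)=0$, and $U(\sigma)=0$ on $\{\sigma<\infty\}$, we obtain Eq. 3.5. For Eq. 3.6, use $\underline M(t)=\int_0^K1_{\{t<\sigma(m)\}}\,dm$. ∎

*Proof of Lemma 4.1:* We interrupt $(T,\tau)$ at a time $\theta$, start a competing policy afresh, and average over $\theta$. Appending a competitor to an initial segment is a familiar device in the analysis of greedy algorithms (17, 18). No submodularity is needed here.

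Fix a competing policy $(T',\rho)$ from $s$. Put

$$x_t=X(T'(t\wedge\rho))-X(s),\qquad y_t=X(T(t))-X(s),$$

$$Z(y)=(1-\beta)\sum_{t=0}^\infty\beta^t(x_{t+1}-y)^++m\beta^\rho,\qquad y\ge0.$$

Summation by parts gives $Z(0)=R(T',\rho)+m\beta^\rho$. Also

$$Z(y)\ge0,\qquad y+Z(y)\ge Z(0). \qquad [7.2]$$

For $r\ge s$, let $T^r(t)=T'(t)+r-s$. Since $T^r(t)\ge T'(t)$ and the $\sigma$-fields increase, $(T^r,\rho)$ is a policy from $r$. Since $X$ increases, $X(T^r(t))\ge X(r)\vee X(T'(t))$. Summing by parts again,

$$R(T^r,\rho)+m\beta^\rho\ge Z\bigl(X(r)-X(s)\bigr). \qquad [7.3]$$

Let $Z_*=Z(y_\tau)$ on $\{\tau<\infty\}$ and $Z_*=0$ otherwise. Applying 7.3 on each event $\{\tau=t,\ T(t)=r\}\in\mathcal F(r)$ yields

$$E_s[\beta^\tau Z_*]\le E_s[\beta^\tau\Phi(T(\tau);m)]. \qquad [7.4]$$

Write $\lambda=M(s)$, work on $\{m\le\lambda\}$, and fix an integer $\theta\ge0$. Follow $T$ until $\tau\wedge\theta$. Retire there if $\tau\le\theta$, and otherwise continue with $(T^r,\rho)$ from $r=T(\theta)$. This is a policy from $s$, because $\mathcal F(r)\vee\mathcal F(q)\subseteq\mathcal F(r+q-s)$ for $q,r\ge s$. With retirement reward $\lambda$, its conditional payoff is at most $\lambda$, by 3.2. Using 7.3 and $m\le\lambda$, we get

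$$E_s\bigl[R(T,\tau\wedge\theta)+\beta^\theta Z(y_\theta)1_{\{\tau>\theta\}}\bigr]\le\lambda\,E_s\bigl[1-\beta^\tau1_{\{\tau\le\theta\}}\bigr].$$

Now $R(T,\tau\wedge\theta)\ge\beta^\theta y_{\tau\wedge\theta}$. By 7.2, the integrand on the left is at least $\beta^\theta Z(0)$ on $\{\tau>\theta\}$, and at least $\beta^\theta(Z(0)-Z_*)$ on $\{\tau\le\theta\}$. Therefore

$$E_sZ(0)\le E_s\bigl[Z_*1_{\{\tau\le\theta\}}\bigr]+\lambda\beta^{-\theta}E_s\bigl[1-\beta^\tau1_{\{\tau\le\theta\}}\bigr]. \qquad [7.5]$$

We average over $\theta=0,\dots,n-1$. Since $1/n\ge1-\beta$, Bernoulli's inequality gives

$$\frac1n\sum_{\theta=0}^{n-1}1_{\{\tau\le\theta\}}=\Bigl(1-\frac\tau n\Bigr)^+\le\beta^\tau.$$

For the second term, cancellation gives

$$\frac1n\sum_{\theta=0}^{n-1}\beta^{-\theta}\bigl(1-\beta^\tau1_{\{\tau\le\theta\}}\bigr)=\frac1n\sum_{\theta=(n-\tau)^+}^{n-1}\beta^{-\theta}=\frac{1-\beta^{\tau\wedge n}}{c}\le\frac{1-\beta^\tau}{c}.$$

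Hence $E_sZ(0)\le E_s[\beta^\tau Z_*]+(\lambda/c)E_s[1-\beta^\tau]$. Apply 7.4 and take the essential supremum over $(T',\rho)$. ∎

*Proof of Theorem 4.1:* The first inequality in 4.3 follows from the definition of $\Phi(0;m)$.

Write $\sigma=\sigma(m)$ and $\nu_k=\tau_k\wedge\sigma$. When finite, $\sigma$ is one of the times $\tau_k$. Thus on $\{\tau_k<\sigma\}$ we have $\nu_{k+1}=\tau_{k+1}$ and $M(I(\tau_k))>m$. For each $s$, the event $\{\tau_k<\sigma,\ I(\tau_k)=s\}$ belongs to $\mathcal F(s)$. Apply Lemma 4.1 to the policy that performs the $k$th stage of $I$ on this event and retires at once elsewhere. Discounting and summing over $s$ gives

$$E[\beta^{\nu_k}\Phi(I(\nu_k);m)]-E[\beta^{\nu_{k+1}}\Phi(I(\nu_{k+1});m)]\le\frac{1-\beta}{c}\,E\sum_{\nu_k\le t<\nu_{k+1}}\beta^t\underline M(t).$$

Now sum over $k$. We have $\nu_k\uparrow\sigma$ because $\tau_k\ge k$, and $\Phi(I(\sigma);m)=m$ on $\{\sigma<\infty\}$. By bounded convergence,

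$$\Phi(0;m)-mE\beta^\sigma\le\frac{1-\beta}{c}\,E\sum_{t<\sigma}\beta^t\underline M(t).$$

Proposition 3.1 turns this into the second inequality in 4.3. Taking $m=0$ gives 4.4. ∎

*Proof of Theorem 4.2:* We construct a family of examples that will also serve for Theorem 6.3. Fix integers $1\le N\le n$ and $L>N$, and numbers $b\in[0,1)$ and $p\in(0,1)$. Let $\zeta$ take values in $\{1,\dots,N,\infty\}$. The event $B=\{\zeta=\infty\}$ has probability $p$, and

$$P(\zeta=t\mid B^c)=(1-\beta)/\beta,\qquad1\le t<N.$$

The remaining conditional mass, which is nonnegative because $N(1-\beta)\le1$, is placed at $N$. Summing a geometric series gives

$$D\triangleq E[1-\beta^\zeta]=p+(1-p)N(1-\beta)\beta^{N-1}. \qquad [7.6]$$

Let $\mathcal F_1(t)$ be generated by $\zeta\wedge(t+1)$. Let $\mathcal F_2(t)$ be trivial for $t<L$ and generated by $B$ for $t\ge L$. The rewards

$$H_1(t)=\frac{b(1-\beta)}{p\beta^N}\,1_B1_{\{t>N\}},\qquad H_2(t)=\frac{1-\beta}{p\beta^L}\,1_B1_{\{t>L\}}$$

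are predictable. Arm 1 alone earns $b$ and arm 2 alone earns 1, so $\Phi\ge1$.

Any strategy $T$ from $0$ is deterministic on the atom $B$. Let $k$ be the number of pulls it gives there to arm 1 before the $L$th pull of arm 2, with $k=\infty$ if that pull never occurs. These $k$ pulls contribute at most $b(1-\beta^{(k-N)^+})$ to the expected reward. Since $b\beta^{-N}\le\beta^{-L}$, all pulls from time $k+L$ onward contribute at most $\beta^k$. Thus

$$ER(T)\le b\bigl(1-\beta^{(k-N)^+}\bigr)+\beta^k. \qquad [7.7]$$

We claim that, if $k<N$, every stopping time $\tau$ satisfies

$$ER(T,\tau)\le\kappa\,E[1-\beta^\tau],\qquad\kappa\triangleq\frac1{(1-p)(1-\beta^{L-N})}. \qquad [7.8]$$

If $\tau\le k+L$ on $B$, there is no reward and the claim is trivial. Suppose that $\tau>k+L$ on $B$. On $\{\zeta=t\}$ the policy acts as it does on $B$ until arm 1 has been pulled $t$ times or arm 2 has been pulled $L$ times. On that event, therefore, $\tau\ge t$ if $t\le k$, and $\tau\ge L$ if $t>k$. Consequently

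$$E[1-\beta^\tau]\ge(1-p)\Bigl(1-\sum_{t=1}^k\frac{1-\beta}{\beta}\beta^t-\beta^L\Bigr)=(1-p)(\beta^k-\beta^L)\ge\frac{\beta^k}{\kappa}.$$

Together with 7.7, this proves 7.8.

Now take $N=n$ and $b\in(c,1)$. Pulling arm 1 until time $\zeta$ shows that $M(0)\ge b/D$. As $p\downarrow0$ and $L\uparrow\infty$, we have $D\to c$ and $\kappa\to1$. We may therefore fix $p$ and $L$ with $M(0)>\kappa$.

By 7.8, a strategy that attains equality in 3.2 at $s=0$ for some $\tau\ge1$ must have $k\ge n$. Since $\beta^n<c<b$, inequality 7.7 gives

$$ER(T)\le b+\beta^{k-n}(\beta^n-b)\le b.$$

By Remark 3.1, this applies to every index strategy. ∎

*Proof of Theorem 5.1:* Fix $s$. For $r\ge s$, let $r^g$ agree with $r$ on $g$ and with $s$ elsewhere. If $i\in g$ and $Y$ is bounded and $\mathcal F(r^g+e_i)$-measurable, then $E_rY=E_{r^g}Y$. This follows from independence when $Y$ is a product of factors from the separate groups, and in general by a monotone class argument. Also $h_i(r)\le h_i(r^g)$, by 5.2. Hence

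$$E_r[h_i(r)+\beta\Phi^g(r^g+e_i;m)]\le Q^g_i(r^g;m)\le\Phi^g(r^g;m). \qquad [7.9]$$

Consider $\Psi(r)=m+\sum_g[\Phi^g(r^g;m)-m]$. Each bracket is nonnegative, and a pull in $g$ changes only the bracket for $g$. Thus 7.9 implies 2.5, and

$$\Phi(r;m)\le m+\sum_g[\Phi^g(r^g;m)-m],\qquad r\ge s. \qquad [7.10]$$

By continuity this holds for all $m$ simultaneously. Clearly $\Phi(r;m)\ge\Phi^g(r;m)$ for each $g$. Taking $r=s$, we see that $\Phi(s;m)=m$ exactly when every $\Phi^g(s;m)=m$. Therefore $M(s)=\max_gM^g(s)$.

Suppose the group rule selects $g$ at $s$, so that $\lambda=M(s)$. At every point $r$ reached before the next selection, $r^g=r$ and $r^{g'}=s$ for $g'\ne g$. Then 7.10 gives $\Phi(r;\lambda)=\Phi^g(r;\lambda)$. In particular, $M(r)\le\lambda$ if and only if $M^g(r)\le\lambda$. By induction, the selections occur at the times 3.4, and the envelope equals the current $\lambda$. The arm pulled at $r$ satisfies

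$$Q_i(r;\lambda)\ge Q^g_i(r;\lambda)=\Phi^g(r;\lambda)=\Phi(r;\lambda),$$

so it is a maximizer among all $d$ arms. ∎

*Proof of Corollary 5.1:* By independence and the uniqueness of the fixed point in the proof of Lemma 2.1, $\Phi^g$, $Q^g_i$, $M^g$ coincide with the corresponding objects for group $g$ in isolation. Each group thus follows its own index strategy, one stage at a time.

Before $\sigma(m)$, only stages with $\lambda>m$ are performed, so group $g$ receives at most $\sigma_g(m)$ pulls. If $\sigma(m)$ is finite, then at that time every $M^g\le m$, so group $g$ has received at least $\sigma_g(m)$ pulls. Hence $\sigma(m)=\sum_g\sigma_g(m)$. The summands are independent, and 5.3 follows from Eq. 3.6 and Theorem 4.1. ∎

*Proof of Theorem 6.1:* Suppose the filtrations are independent. Theorem 5.1 gives $M(s)=\max_jM_j(s_j)$, where $M_j$ is the Gittins index of arm $j$. Let $\sigma_j(m)$ be the first time that $M_j\le m$. Any strategy has $\sigma(m)\ge\sum_j\sigma_j(m)$. By Eq. 3.6, any index strategy earns at least

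$$K-\int_0^K\prod_jE\beta^{\sigma_j(m)}\,dm.$$

This quantity equals $\Phi$, by Lemma 2.2 and Corollary 5.1 of ref. 5.

Now suppose the filtrations are not independent. Choose a minimal $s$ for which $\mathcal F_1(s_1),\dots,\mathcal F_d(s_d)$ are not independent. At least two coordinates are positive, say the first two. Put $r=s-e_1-e_2$. Independence holds at $r+e_1$ and at $r+e_2$. There is an event $A\in\mathcal F_2(r_2+1)$ for which

$$\xi\triangleq P(A\mid\mathcal F(r+e_1))\quad\text{and}\quad a\triangleq P(A\mid\mathcal F_2(r_2))=P(A\mid\mathcal F(r))$$

are not a.s. equal. Otherwise $\mathcal F_2(s_2)$ would be independent of $\bigvee_{j\ne2}\mathcal F_j(s_j)$, and independence would hold at $s$. Since $E\xi=Ea$, we may fix $0<\varepsilon<\beta^2E(\xi-a)^+$.

Let the first $r_j$ pulls of each arm $j$ pay 2. Set

$$H_1(r_1+1)=1-\varepsilon,\qquad H_2(r_2+1)=1-\beta a,\qquad H_2(r_2+2)=2\cdot1_A.$$

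All other rewards are zero, and $K=2/(1-\beta)$. At any $q\le r$ with $q\ne r$, we have $M(q)=K$, and $Q_j(q;K)=K$ exactly when $q_j<r_j$. Every index strategy therefore passes through $r$, where its envelope equals $M(r)$.

Put $\mu=1/(1-\beta)$. With this retirement reward, the payoff is $\mu$ plus the discounted sum of the rewards, each reduced by 1. Thus $\Phi(r+e_2;\mu)=\mu+1_A$ and $\Phi(r+e_1;\mu)\ge\mu+\beta(\xi-a)^+$. It follows that

$$Q_2(r;\mu)=\mu,\qquad Q_1(r;\mu)\ge\mu-\varepsilon+\beta^2E_r(\xi-a)^+.$$

Hence $M(r)>\mu$ with positive probability. On that event,

$$Q_2(r;M(r))\le\mu+\beta(M(r)-\mu)<M(r),$$

so no index strategy pulls arm 2 at $r$.

For $m=0$, however, arm 2 is the only optimal choice at $r$. Indeed,

$$Q_1(r;0)=1-\varepsilon+\beta(1-\beta a)+2\beta^2a,$$

$$Q_2(r;0)=1-\beta a+2\beta a+(1-\varepsilon)[\beta^2a+\beta(1-a)],$$

so $Q_2(r;0)-Q_1(r;0)\ge\varepsilon(1-\beta)$. A sequence of pulls that starts with an arm $j\ge3$ starts with reward zero. Exchange that pull with the first pull of arm 2, or replace it by such a pull if there is none. This gains at least $(1-\beta)(1-\beta a)$ on every path. Once arm 2 has been pulled all rewards are known, so the pathwise best continuation is admissible. Thus $Q_j(r;0)<Q_2(r;0)$ as well. By Lemma 2.1(*ii*), no index strategy is optimal. ∎

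*Proof of Theorem 6.2:* Fix $\eta\in(0,1)$. For $N\ge0$ and $L\ge1$, define a group $\Gamma(N,L)$ from independent Bernoulli variables $\xi_1,\dots,\xi_N$ of mean $\eta$. Its *test arm* pays nothing and reveals $\xi_t$ at pull $t\le N$. Its *prize arm* reveals $\xi_1\cdots\xi_N$ at pull $L$ and pays this product at pull $L+1$. There are no other observations or rewards. The value of this group alone is $\eta^N\beta^L$. After $u\le N$ successful tests and $w<L$ prize pulls, the conditional law of its future is that of $\Gamma(N-u,L-w)$.

Suppose a memoryless rule has guarantee $\gamma>0$. Fix $\delta\in(0,1)$ and an integer $\ell\ge1$. We claim that, for some $N\ge1$ and $L>\ell$, its first $\ell$ pulls in $\Gamma(N,L)$ are all prize pulls with probability greater than $1-\delta$.

If not, choose $N$ with $\beta^N<\gamma/2$. Run the rule on $\Gamma(N,L)$ alone, conditionally on $\xi_1=\dots=\xi_N=1$. While the current state $\Gamma(N',L')$ has $N'\ge1$ and $L'>\ell$, the next block of $\ell$ pulls contains a test with conditional probability at least $\delta$. For large $L$, all $N$ tests therefore precede the prize with probability greater than $1-\gamma/2$. The rule then earns less than $\gamma\eta^N\beta^L$, a contradiction.

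Take $k$ independent copies of the group supplied by the claim, and put $v=\eta^N\beta^L$. Draw all the rule's random numbers in advance and condition on them. Whatever they are, the expected reward is at most $kv$. Except with probability at most $k\delta$, they prescribe $\ell$ initial prize pulls in every group.

In the latter case, let $t_g$ count the pulls given to other groups before $g$ receives its $\ell$th pull, with $t_g=\infty$ if it never does. Group $g$ has revealed nothing by then, so $t_g$ is independent of its Bernoulli variables. Its prize is paid no earlier than time $t_g+L$. Moreover, the $j$th group to receive $\ell$ pulls has $t_g\ge(j-1)\ell$. The expected reward is then at most $v\sum_gE\beta^{t_g}\le v/(1-\beta^\ell)$.

Another strategy tests each group once, in turn, and goes for the prize of the first that succeeds. It earns $v\sum_{j=1}^k\beta^j(1-\eta)^{j-1}$. Therefore

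$$\gamma\sum_{j=1}^k\beta^j(1-\eta)^{j-1}\le\frac1{1-\beta^\ell}+k^2\delta.$$

Let $\delta,\eta\downarrow0$, and then $k,\ell\uparrow\infty$. We obtain $\gamma\beta/(1-\beta)\le1$. ∎

*Proof of Theorem 6.3:* Fix $N\le n$, and take the group constructed in the proof of Theorem 4.2 with $b=0$. Let $T$ be the strategy that the local rule assigns to it, and define $k$ as in that proof.

If $k\ge N$, then on this group alone the rule earns at most $\beta^N$, by 7.7, whereas $\Phi\ge1$.

If $k<N$, regard the group operated by $T$ as a single arm. Its index is at most $\kappa$, by 7.8 and Remark 3.1. By Theorem 5.1, any number of independent copies of this arm have joint index at most $\kappa$. No interleaving of them earns more than $\kappa$.

Consider instead the policy that pulls arm 1 until time $\zeta\wedge N$, retires on $B^c$, and continues with arm 2 forever on $B$. It earns $\beta^N$ and has $E\beta^\tau=1-D$. Applied to $j$ copies in succession, it earns $\beta^N\sum_{u<j}(1-D)^u$, which tends to $\beta^N/D$.

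In either case the guarantee is at most $\max\{\beta^N,\ \kappa D\beta^{-N}\}$. Let $p\downarrow0$ and $L\uparrow\infty$, and use Eq. 7.6, to obtain the bound 6.1. As $\beta\uparrow1$, it tends to $\min_{0\le x\le1}\max\{e^{-x},x\}$. ∎

---

1. Gittins, J. C. (1979) *J. R. Stat. Soc. B* **41**, 148–164.
2. Whittle, P. (1980) *J. R. Stat. Soc. B* **42**, 143–149.
3. Varaiya, P., Walrand, J. & Buyukkoc, C. (1985) *IEEE Trans. Autom. Control* **AC-30**, 426–439.
4. Mandelbaum, A. (1986) *Probab. Theory Rel. Fields* **71**, 129–147.
5. El Karoui, N. & Karatzas, I. (1993) *Proc. Natl. Acad. Sci. USA* **90**, 1232–1236.
6. Weber, R. (1992) *Ann. Appl. Probab.* **2**, 1024–1033.
7. El Karoui, N. & Karatzas, I. (1997) *Comput. Appl. Math.* **16**, 117–151.
8. Wang, C. (2023) *The Gittins index is optimal for dynamic allocation with conditionally independent filtrations*, arXiv:2312.09350.
9. Glazebrook, K. D. & Gittins, J. C. (1993) *Stochastic Process. Appl.* **46**, 301–326.
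10. Pandey, S., Chakrabarti, D. & Agarwal, D. (2007) *Multi-armed bandit problems with dependent arms*, in *Proc. 24th Int. Conf. Machine Learning*.
11. Brown, D. B. & Smith, J. E. (2013) *Oper. Res.* **61**, 644–665.
12. Hadfield-Menell, D. & Russell, S. (2015) *Multitasking: Efficient optimal planning for bandit superprocesses*, in *Proc. 31st Conf. Uncertainty in Artificial Intelligence*.
13. Gergatsouli, E. & Tzamos, C. (2023) *Weitzman's rule for Pandora's box with correlations*, arXiv:2301.13534.
14. Chawla, S., Christou, D. & Dang, T. (2025) *Commitment gap via correlation gap*, arXiv:2508.20246.
15. Scully, Z. & Doval, L. (2024) *Local hedging approximately solves Pandora's box problems with nonobligatory inspection*, arXiv:2410.19011.
16. Mandelbaum, A. & Vanderbei, R. J. (1981) *Z. Wahrscheinlichkeitstheor. Verw. Geb.* **57**, 253–264.
17. Streeter, M. & Golovin, D. (2008) *An online algorithm for maximizing submodular functions*, in *Adv. Neural Inf. Process. Syst.* **21**.
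18. Golovin, D. & Krause, A. (2011) *J. Artif. Intell. Res.* **42**, 427–486.
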